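# Distributed Kalman Filter with Exact Cross-Covariances: Universality and Undecidability for a Scalar State

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the distributed Kalman filter in which each node fuses its neighbours' estimates with minimum variance, using their exact cross-covariances. This filter removes the conservatism of covariance intersection, and the convergence of its covariance recursion has been posed as an open problem. We show that the recursion is universal, already for a scalar random walk on connected undirected graphs of diameter at most five. Fix any scalar plant with nonzero rational parameters, and allow nodes without sensors. Started from a common prior, the error variances of a suitable network reproduce exactly any bounded orbit of a polynomial map with rational data. Convergence is undecidable, and the limit is not computable even when it is known to exist. The set of steady states can be homeomorphic to any real algebraic set defined over the rationals. It may be empty, and deciding whether a steady state exists is $\exists\mathbb R$-complete. When every node has a sensor, an approximate form of universality holds for an open set of noise variances and all initial covariances.

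**Index Terms**—Distributed estimation, Information fusion, Coupled Riccati equations, Undecidability

## I. Introduction

A sensor network that tracks a dynamical system can send all measurements to one processor and run the centralized Kalman filter (CKF) [1]. In a distributed Kalman filter (DKF), each node instead combines its own data with messages from its neighbours. The main difficulty is that neighbouring estimates are correlated, because they share process noise and earlier messages [2].

One remedy is covariance intersection [3], which is valid for every possible correlation. It underlies the consensus-on-information (CI) filter [4], whose covariance bound obeys a harmonic-coupled Riccati equation. For invertible dynamics and collective observability, this equation has a unique solution, which attracts all initial values [5].

Yang, Qian, Duan and Sun [6] traced part of the conservatism of CI to an inaccurate covariance for the fused measurement. They computed the accurate one in a distributed way and proved that existence, uniqueness and convergence persist. They left the remaining source of conservatism, the correlation between the estimates themselves, for future work.

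Filters that use this correlation exactly are well known [7]–[10]. They propagate the joint error covariance of the network and choose the gains of each node to minimize its variance. Their long-run behaviour is much less understood. Convergence is asserted in [9]. Rego [10] observes it numerically, builds a fixed-gain design on it, and states it as an open problem.

The scalar recursion also describes social learning. Frongillo, Schoenebeck and Tamuz [11] prove convergence on complete graphs. Dasaratha, Golub and Hak [12] prove that a steady state exists when every node has a sensor, and report convergence in all their experiments.

We show that the Riccati theory of [5], [6] has no counterpart for exact fusion. The obstruction goes beyond particular counterexamples: no computable criterion characterizes the convergent networks. All results concern a fixed scalar plant with nonzero rational parameters and connected undirected graphs. The contributions are as follows.

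1) When nodes without sensors are allowed, the recursion started from a common prior simulates exactly any bounded orbit of a polynomial map with rational data, and it can also perform zero tests (Theorem 1). Consequently, convergence is undecidable and the limit is not computable (Theorem 2).

2) In the same class of networks, the steady states can form any real algebraic set defined over $\mathbb Q$, up to homeomorphism. Deciding their existence is $\exists\mathbb R$-complete (Theorem 3).

3) When every node has a sensor, the variances can follow any continuous self-map of a cube, with an arbitrarily small error per step. This holds from every initial covariance and for an open set of noise variances (Theorem 4).

Encoding counter machines in dynamical systems is standard [13], [14], and Theorem 3 is in the spirit of the universality theorems [15], [16]. The idea of cancelling a common term by comparing two neighbours appears in [12]. The new ingredient is a network on which scalar minimum-variance fusion can be solved exactly and then programmed, although every link carries information both ways.

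Section II formulates the problem. Section III constructs the network, and Section IV proves the theorems. Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

*Notation:* $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator vector of a set $S$, and $\mathbb I\{\cdot\}$ is the indicator of a condition. $\Pi_W$ is the orthogonal projection onto $W$. A Möbius map is an invertible fractional linear map of $\mathbb R\cup\{\infty\}$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and it contains NP [17].

## II. Problem Formulation

### A. Graph Theory

The network is a connected undirected graph with $N$ nodes. The neighbourhood $\mathcal N_i$ consists of node $i$ and the nodes linked to it. Neighbours exchange estimates once per sampling period.

### B. System Model

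Consider the scalar system
$$x_{k+1}=ax_k+w_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad C_i\in\{0,1\}.$$
A node is a *sensor* if $C_i=1$. Otherwise it is *naive*, as in [6]. There is at least one sensor, so the system is collectively observable.

**Assumption 1.** The numbers $a\ne0$ and $q>0$ are fixed and rational. The noises $w_k\sim\mathbf N(0,q)$ and $v_{i,k}\sim\mathbf N(0,r_i)$, with $r_i>0$, are mutually independent. The initial estimation errors are jointly Gaussian with zero mean and are independent of the noises.

We call $\pi_i=1/r_i$ the precision of sensor $i$.

### C. Minimum-Variance Fusion with Exact Covariance

Node $i$ computes
$$\hat x_{i,k}=\sum_{j\in\mathcal N_i}l_{ij}\,a\hat x_{j,k-1}+K_iy_{i,k},\qquad \sum_{j\in\mathcal N_i}l_{ij}+K_iC_i=1. \tag{1}$$
The real weights are chosen at each step to minimize $P_{i,k}=\mathbb E(x_k-\hat x_{i,k})^2$. Equivalently, the node forms the best affine combination of the predictions, called its *fused prior*, and then applies a Kalman update.

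With $\mathcal L=[l_{ij}]$, the joint error covariance satisfies
$$\mathcal P_k=\Phi(\mathcal P_{k-1}):=\mathcal L\,(a^2\mathcal P_{k-1}+q\mathbf 1\mathbf 1^T)\,\mathcal L^T+\operatorname{diag}(K_i^2r_i). \tag{2}$$
The optimal weights depend only on $\mathcal P_{k-1}$. They need not be unique, but the estimate is unique because it is the nearest point of an affine subspace. Hence $\Phi$ is well defined. A *steady state* is a matrix $\mathcal P\ge0$ with $\Phi(\mathcal P)=\mathcal P$.

Every sensor has $P_{i,k}\le r_i$, and every node has $P_{i,k}\le a^2P_{j,k-1}+q$ for $j\in\mathcal N_i$. Thus the variances always remain bounded.

### D. Problem Formulation

We address three questions.

1) Which trajectories can (2) generate?
2) Can its convergence be decided, and its limit computed?
3) When does a steady state exist, and what can the set of steady states look like?

## III. Construction of the Network

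### A. The Topology

Fix a rational $P_*\in(0,q]$, and put
$$p=a^2P_*+q,\qquad J_*=1/P_*-1/p,\qquad q_4=q(1+a^2+a^4+a^6).$$
The *common prior* is the initial value $\mathcal P_0=P_*\mathbf 1\mathbf 1^T$.

The sensors form a set $\{0\}\cup\mathcal S$ of total precision $J_*$, so $P_*$ is the steady-state variance of the CKF. Let $J_1<J_*$ be the total precision of $\mathcal S$. All other nodes are naive.

The simulated variables are stored in a set $\mathcal R$ of nodes called *registers*. Each register $s$ owns a pair of sensors $\alpha_s,\beta_s\in\mathcal S$. The pairs are disjoint, and their precisions $\pi_\alpha\ne\pi_\beta$ do not depend on $s$. Each register also has a family $\mathcal F_s$ of nonempty subsets of $\mathcal S\setminus\{\alpha_s,\beta_s\}$. These data determine the graph in Table I.

**Table I.** The nodes. Each undirected link is listed once.

| Layer | Node | Linked to |
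|---|---|---|
| 0 | sensor $j$ | |
| 1 | twin $j^\circ$ | $j$ |
| 1 | hub $h_1$ | all sensors and twins |
| 1 | emitter $e_j$, $j\in\mathcal S$ | $j$, $j^\circ$, $h_1$ |
| 2 | hub $h_2$ | $h_1$ |
| 2 | collector $c_S$ | $e_j$ for $j\in S$, and $h_2$ |
| 2 | register $s$ | $e_{\alpha_s}$, $e_{\beta_s}$, $c_{\{\alpha_s\}}$ |
| 3 | hub $h_3$ | $h_2$ |
| 3 | shadow $s^\circ$ | $s$, $c_{\{\alpha_s\}}$ |
| 3 | port $U$ | the members of $U$, the shadows of the registers in $U$, and $h_3$ |
| 4 | output $o_s$ | all ports $U\ni s$ |

The ports are indexed by the sets $\{s\}$, the sets $\{s,s'\}$ of two registers, and the sets $\{s,c_S\}$ with $S\in\mathcal F_s$ or $S=\{\alpha_s,\beta_s\}$. A collector exists for each set $S$ used here or in the table. The layer of a node is its distance from the sensors, and the diameter is at most five.

Two identities are essential:
$$\mathcal N_{j^\circ}=\mathcal N_j,\qquad \mathcal N_s=\mathcal N_{s^\circ}\cup\{e_{\alpha_s},e_{\beta_s}\}.$$
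A register mixes two fresh measurements in a ratio that depends on the accuracy of its older information. Its shadow holds exactly that older information, so the ports can subtract it and recover the mixture. The mixtures then determine the accuracy of the older information two steps later.

### B. Reduction of the Covariance Recursion

Let $g_j=p/(p+r_j)$, and define
$$\Gamma=p\begin{bmatrix}g_\alpha&g_\alpha g_\beta\\ g_\alpha g_\beta&g_\beta\end{bmatrix},\qquad \varrho=\mathbf 1^T\Gamma^{-1}\mathbf 1,\qquad \sigma=\frac{(1-g_\alpha)(1-g_\beta)}{1-g_\alpha g_\beta},$$
$$\kappa(\theta)=\kappa_0+\frac{\sigma^2\theta}{1+\varrho\theta},\qquad \kappa_0=\frac1{1/p+\pi_\alpha+\pi_\beta}-P_*. \tag{3}$$
The constants $\varrho,\sigma,\kappa_0$ are positive, so $\kappa$ is a Möbius map that increases on $[0,\infty)$.

Equip $\mathbb R^{\mathcal S}$ with the inner product $\langle\phi,\psi\rangle_\pi=\sum_j\pi_j\phi_j\psi_j$. For $\theta\in[0,\infty)^{\mathcal R}$, let $\phi_s\in\mathbb R^{\mathcal S}$ have the entry $p+\theta_s/g_\beta$ at $\alpha_s$, the entry $p+\theta_s/g_\alpha$ at $\beta_s$, and zeros elsewhere. Put
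$$W_s(\theta)=\operatorname{span}\{\mathbf 1_{\{\alpha_s\}},\ \mathbf 1_{\{\beta_s\}},\ \mathbf 1_S\ (S\in\mathcal F_s),\ \phi_{s'}\ (s'\ne s)\} \tag{4}$$
and $V_s(\theta)=(1/p+\|\Pi_{W_s(\theta)}\mathbf 1\|_\pi^2)^{-1}$. Consider the recursion
$$\theta_{s,t+2}=a^2\kappa\big(a^2(V_s(\theta_t)-P_*)\big),\qquad s\in\mathcal R. \tag{5}$$

**Lemma 1.**

1) Let $\theta_t$ solve (5) with $\theta_{s,1}=0$ and $\theta_{s,2}=a^2\kappa_0$. Then the filter started from the common prior satisfies
$$P_{o_s,t+4}=q_4+a^8V_s(\theta_t),\qquad t\ge1. \tag{6}$$
If $\theta_t$ and all the vectors $\Pi_{W_s(\theta_t)}\mathbf 1$ converge, then $\mathcal P_k$ converges.

2) The set of all steady states of (2) is homeomorphic to the set of constant solutions of (5).

*Proof:* See Appendix A. ∎

### C. Realization of Least-Squares Maps

**Definition 1.** A *least-squares map* $T:(\mathbb R\cup\{\infty\})^m\to(0,\infty]^m$ has components
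$$T_i(\xi)=\min_{\eta\in\mathbb R^{d_i}}\{Q_i(\eta):\ \ell_i(\eta)=1,\ \ \mu(\eta)=\xi_j\lambda(\eta)\ \text{ for all }(\mu,\lambda,j)\in\mathcal C_i\}. \tag{7}$$
Here $\ell_i$ is a nonzero integer linear form. The quadratic form $Q_i$ has a rational, strictly diagonally dominant matrix with positive diagonal. Each of the finitely many *relations* in $\mathcal C_i$ consists of rational linear forms $\mu,\lambda$ and an index $j\ne i$. At $\xi_j=\infty$ a relation means $\lambda(\eta)=0$, and $\min\emptyset=\infty$.

Fix rationals $0<J_0<J_1<J_*$. Suppose that each $\mathcal C_i$ has at most $n_c\ge1$ relations. Create $n_c$ registers for each index $i$, and set
$$\pi_\alpha=\frac{J_1-J_0}{6mn_c},\qquad \pi_\beta=2\pi_\alpha.$$
For each $i$, assign distinct registers to the relations in $\mathcal C_i$, with a register of index $j$ for the relation $(\mu,\lambda,j)$. Define the Möbius maps
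$$\bar V(\xi)=\Big(\frac1p+J_1-\frac{J_0}{1+J_0\xi}\Big)^{-1},\qquad \Theta(\xi)=a^2\kappa\big(a^2(\bar V(\xi)-P_*)\big). \tag{8}$$
Their coefficients are rational, and $\Theta$ depends on $T$ only through $mn_c$.

**Lemma 2.** One can compute sensors with rational variances, and families $\mathcal F_s$, with the following property. For every register $s$ of index $i$ and every $\theta\in[0,\infty)^{\mathcal R}$,
$$V_s(\theta)=\bar V(T_i),$$
where each relation of $T_i$ is evaluated at $\xi_j=\Theta^{-1}(\theta_{s'})$ for its assigned register $s'$. Moreover:

1) If $T_i<\infty$, then $\Pi_{W_s(\theta)}\mathbf 1$ is a continuous function of the minimizer in (7).
2) If the relations are linearly independent equations in $\eta$, then the vectors listed in (4) are linearly independent.
3) If all coefficients in (7) are integers written in unary, then the construction takes polynomial time.

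*Proof:* See Appendix B. ∎

Registers of the same index start from the same values and receive the same update. Hence the substitution $\theta=\Theta(\xi)$ turns (5) and (6) into
$$\xi_{t+2}=T(\xi_t),\qquad \xi_{i,t+2}=\chi(P_{o_i,t+4}). \tag{9}$$
Here $o_i$ is the output of any register of index $i$, and $\chi$ is the inverse of the Möbius map $q_4+a^8\bar V$. For the same reason, the steady states are homeomorphic to the fixed points of $T$.

## IV. Distributed Kalman Filter with Exact Cross-Covariances

### A. Transient Analysis

Consider maps $F:\mathbb R^m\to\mathbb R^m$ of the form
$$F_i(z)=G_i(z)-\sum_{j=1}^mB_{ij}(z)^2\,\mathbb I\{z_j=0\}, \tag{10}$$
where $G_i$ and $B_{ij}$ are polynomials with rational coefficients. The case $B_{ij}=0$ gives all polynomial maps over $\mathbb Q$.

**Theorem 1.** Let $z^{(n+1)}=F(z^{(n)})$ be an orbit with rational $z^{(0)}$, and suppose that $\|z^{(n)}\|_\infty\le D$ for all $n$, where $D$ is an integer. From $F$, $z^{(0)}$ and $D$, one can compute a network as in Table I, with rational noise variances and outputs $o_0,\dots,o_m$, such that the following hold from the common prior.

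1) For all $n\ge0$ and $k\in\{2n+5,2n+6\}$,
$$z_i^{(n)}=\chi(P_{o_i,k})-\chi(P_{o_0,k}).$$
2) If $z^{(n)}$ does not converge, then some $P_{o_i,k}$ does not converge.
3) If $z^{(n)}$ and all the products $B_{ij}(z^{(n)})\,\mathbb I\{z_j^{(n)}=0\}$ converge, then $\mathcal P_k$ converges.

*Proof:* Use variables $\xi_0,\dots,\xi_m$, and write $z_j=\xi_j-\xi_0$ and $\bar z=\varepsilon\xi_0$. The rational $\varepsilon>0$ is chosen below. Set $G_0=B_{0j}=0$, so that $F_0=0$.

*Polynomials.* Let $d$ exceed all degrees in (10). Index the coordinates of $\eta$ by the monomials in $(z,\bar z)$ of degree at most $d$. Every polynomial $A$ of degree at most $d$ then defines a linear form $A[\eta]$. Take $\ell_i=1[\eta]$, and impose
$$(\xi_jA)[\eta]=\xi_j\cdot A[\eta]$$
for every $j$ and every monomial $A$ in $\xi$ of degree less than $d$. For finite $\xi$, these relations force $A[\eta]$ to equal the value of $A$.

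*Zero tests.* For each $j\ge1$, add variables $\zeta_j,\omega_j$ with the relations $\omega_j=\xi_0\,\varepsilon\zeta_j$ and $\omega_j=\xi_j\,\varepsilon\zeta_j$. They say that $\omega_j=\bar z\zeta_j$ and $z_j\zeta_j=0$. Add a second such pair $\zeta_j',\omega_j'$. Let $Q_i$ be $C^2$ times the sum of the squares of all variables, plus
$$1[\eta]\,G_i[\eta]-2C\sum_j\big(\zeta_j\,B_{ij}[\eta]+\zeta_j'\,(\bar zB_{ij})[\eta]\big).$$
This form is strictly diagonally dominant for a large integer $C$ that does not depend on $\varepsilon$.

If $z_j\ne0$, the two pairs vanish. If $z_j=0$, minimizing over them contributes
$$-\frac{B_{ij}^2}{1+\bar z^2}-\frac{\bar z^2B_{ij}^2}{1+\bar z^2}=-B_{ij}^2.$$
Therefore $T_i(\xi)=\Sigma(z,\bar z)+F_i(z)$, where $\Sigma$ is $C^2$ times the sum of the squared monomials. The differences $\xi_i-\xi_0$ thus evolve exactly by $F$.

*Boundedness.* Let $D'\ge D+1$ bound $\Sigma$ on the set $\|z\|_\infty\le D$, $0\le\bar z\le1$. Choose $\varepsilon\le1/D'$ so small that $\xi_0\mapsto\Sigma(z,\varepsilon\xi_0)$ is a $\tfrac12$-contraction of $[0,D']$ for all such $z$. Start from $\xi_0^{(0)}=D+1$ and $\xi_i^{(0)}=D+1+z_i^{(0)}$. The orbit $\xi^{(n)}$ is bounded, and it converges exactly when $z^{(n)}$ does.

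Definition 1 requires $j\ne i$. To meet this, take two copies of all indices with equal initial values, and let each copy read the other.

*Initial value.* By Lemma 1, all variables equal $\iota_1=\Theta^{-1}(0)$ at $t=1$ and $\iota_2=\Theta^{-1}(a^2\kappa_0)$ at $t=2$. Since $\bar V>P_*$ on $[0,\infty]$, we have $\Theta>a^2\kappa_0$ there. Hence $\iota_1$ and $\iota_2$ are distinct negative rationals.

Add an index $c$ with $T_c\equiv1$. In every other component, add variables $\eta_1',\eta_2'$ and the relations
$$\ell_i=\xi_c\,\ell_i,\qquad \iota_1\eta_1'=\xi_c\,\eta_1',\qquad \iota_2\eta_2'=\xi_c\,\eta_2'.$$
Use the normalization $\ell_i+\eta_1'+\eta_2'=1$ and the objective $Q_i+\xi_i^{(0)}(\eta_1'^2+\eta_2'^2)$. This is not circular, because $\iota_1$ and $\iota_2$ depend only on the numbers of indices and relations.

At $t=1,2$, these relations force $\ell_i=0$ and $\eta_t'=1$, so the minimum is $\xi_i^{(0)}$. From $t=3$ on, $\xi_c=1$ and both new variables vanish. Hence $\xi_{2n+3}=\xi_{2n+4}=\xi^{(n)}$, and (9) gives 1).

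Statement 2) follows because $\chi^{-1}$ is a homeomorphism on a compact interval containing all $\xi_i^{(n)}$. For 3), the minimizer has
$$\zeta_j=\frac{B_{ij}(z)\,\mathbb I\{z_j=0\}}{C(1+\bar z^2)},\qquad \zeta_j'=\bar z\zeta_j.$$
So all minimizers converge, and Lemmas 1 and 2 apply. ∎

### B. Convergence Analysis

**Theorem 2.** Consider networks with rational noise variances, with naive nodes allowed, started from the common prior.

1) No algorithm decides whether $\mathcal P_k$ converges. The same holds for convergence of all the variances $P_{i,k}$.
2) No algorithm, given a network for which $\mathcal P_k$ converges and a rational tolerance, always approximates the limiting variances within that tolerance.

*Proof:* It is undecidable whether a two-counter machine started with empty counters halts [13]. We may assume that each instruction $l$ is of one of two kinds.

- It adds $\delta_{lj}\in\{0,\pm1\}$ to each counter $j$ and jumps to $l^+$.
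- It tests a counter, and jumps to $l^0$ if the counter is zero and to $l^+\ne l^0$ otherwise. In this case put $\delta_{lj}=0$.

The halting instruction $H$ changes nothing and jumps to itself.

Consider the following map of the form (10):
$$\rho\mapsto\rho^2,\qquad c_j\mapsto\rho c_j+\sum_l\delta_{lj}b_l^2,\qquad u\mapsto1-\mathbb I\{b_H=0\},\qquad u'\mapsto u-u',$$
$$b_{l'}\mapsto\sum_{l:\,l^+=l'}b_l^2-\sum_{j=1}^2\Big(\sum_{l\text{ tests }j,\ l'\in\{l^+,l^0\}}b_l\Big)^2\,\mathbb I\{c_j=0\}.$$
Start with $\rho=1/2$, with $b_l=1/2$ for the first instruction, and with all other variables zero.

By induction, $\rho=2^{-2^n}$ after $n$ steps. Moreover, $b_l=\pm\rho$ for the current instruction, all other $b_l$ vanish, and $c_j/\rho$ is the value of counter $j$. Thus $\rho$, $b$ and $c$ tend to zero, and the orbit is bounded by $D=1$.

If the machine never halts, then $u=u'=0$ throughout, and $\mathcal P_k$ converges by Theorem 1. If it halts, then eventually $u=1$ and $u'$ alternates between $0$ and $1$, so some variance does not converge. This proves 1).

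For 2), omit $u'$. The hypothesis of part 3) of Theorem 1 now holds in both cases, so $\mathcal P_k$ always converges. The limit of $u$ is $1$ if the machine halts and $0$ otherwise. By part 1) of Theorem 1, sufficiently accurate limiting variances would distinguish the two cases. ∎

### C. Steady-State Analysis

**Theorem 3.** Let $\mathcal Z\subseteq\mathbb R^m$ be the common zero set of finitely many polynomials with rational coefficients. There is a network as in Table I whose set of steady states is homeomorphic to $\mathcal Z$. Deciding whether a network with rational noise variances has a steady state, with naive nodes allowed, is $\exists\mathbb R$-complete.

*Proof:* For each defining polynomial $G$, put
$$G'(z_0,\dots,z_m)=(1-z_0)^{\deg G}\,G\Big(\frac{z_1}{1-z_0},\dots,\frac{z_m}{1-z_0}\Big).$$
By stereographic projection, $\mathcal Z$ is homeomorphic to
$$\mathcal Z'=\{z\in\mathbb R^{m+1}:\ \|z\|_2=1,\ z_0\ne1,\ \text{all }G'(z)=0\}.$$
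We construct a least-squares map whose fixed points are homeomorphic to $\mathcal Z'$.

Take two banks of $m+1$ indices, with values $\xi^A=2\cdot\mathbf 1+z^A$ and $\xi^B=2\cdot\mathbf 1+z^B$. Each bank reads the other through the relations $\eta_j+2\bar\eta=\xi_j\bar\eta$, with
$$\ell_i=\bar\eta,\qquad Q_i=\bar\eta^2+\sum_j\eta_j^2+\bar\eta\,\eta_i.$$
Then $T_i=1+\|z\|_2^2+z_i$, which equals $2+z_i$ on the unit sphere.

Next add a test index $g$. Generate the monomials in $z^A$ as in Theorem 1. Impose the equations $G'=0$ and $\|z^A\|_2^2=1$, which are linear in the monomials and so are relations with $\lambda=0$. Add a variable $\omega$ with the relation $3\omega-1[\eta]=\xi_0^A\omega$, which says $(1-z_0^A)\omega=1$. Let $Q_g$ be the sum of the squares of all variables. An infinite entry of $\xi^A$ forces $1[\eta]=0$. Therefore $T_g<\infty$ exactly when $z^A\in\mathcal Z'$.

Finally add two indices $u,u'$, each with $\ell=\eta_1+\eta_2$ and $Q=2\eta_1^2+2\eta_2^2$. Give $u$ the relations $\eta_2=\xi_g\cdot0$ and $2\eta_2=\xi_{u'}\eta_2$. Give $u'$ the relation $\eta_2=\xi_u\eta_2$. Then
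$$T_u=2-\mathbb I\{\xi_g=\infty,\ \xi_{u'}=2\},\qquad T_{u'}=2-\mathbb I\{\xi_u=1\}.$$
If $\xi_g<\infty$, this pair has the unique fixed point $(2,2)$. If $\xi_g=\infty$, it has none, since $\xi_{u'}=2$ implies $\xi_{u'}=1$, while $\xi_{u'}\ne2$ implies $\xi_{u'}=2$.

Thus the fixed points of $T$ correspond exactly to the points $z^A\in\mathcal Z'$, and their other coordinates are continuous functions of $z^A$. Lemmas 1 and 2 give the first claim.

Real solvability of polynomial equations is $\exists\mathbb R$-complete [17]. Introducing a variable for each subexpression reduces it to equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=z_l$. For these, the map above has polynomial size and bounded integer coefficients. Part 3) of Lemma 2 gives hardness.

For membership, quantify over a factorization $\mathcal P=EE^T$ and over the weights. Impose the fixed-point equation from (2) and the first-order optimality conditions for (1). These conditions are polynomial equations, and they are sufficient by convexity. ∎

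### D. Networks in Which Every Node Has a Sensor

The preceding constructions use naive nodes and singular covariance matrices. Approximate universality needs neither.

**Theorem 4.** Let $F:[0,1]^m\to[0,1]^m$ be continuous, and let $\varepsilon>0$. There are a connected undirected graph with every $C_i=1$, nodes $o_1,\dots,o_m$, and a nonempty open set of noise variances in $(0,\infty)^N$ with the following property. For every $\mathcal P_0\ge0$ and every $k\ge8$, the vector $\bar P_k$ with entries $(P_{o_i,k}-q_4)/(a^8q)$ lies in $[0,1]^m$ and satisfies
$$\|\bar P_{k+4}-F(\bar P_k)\|_\infty\le\varepsilon.$$
If $\mathcal P_0$ is small enough, then also $\|\bar P_8-F(0)\|_\infty\le\varepsilon$.

The proof uses Lemma 2 with $P_*=0$, $p=q$ and $J_*=\infty$, so that sensor $0$ is nominally noiseless. The proof of that lemma is unchanged. A *$\delta$-perturbation* of this network has $0<r_0<\delta$, gives each naive node a sensor of variance greater than $1/\delta$, and changes the other variances by less than $\delta$. Put $\vartheta(z)=a^2\kappa(a^2qz)$, applied entrywise.

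**Lemma 3.** Suppose that the vectors in (4) are linearly independent for all $s$ and all $\theta\in\vartheta([0,1]^{\mathcal R})$. For a $\delta$-perturbation with small $\delta$, there are vectors $z_t\in[0,1]^{\mathcal R}$, $t\ge2$, such that for $t\ge4$
$$qz_{s,t}=V_s(\vartheta(z_{t-2}))+o(1),\qquad P_{o_s,t+4}=q_4+a^8qz_{s,t}+o(1). \tag{11}$$
The errors tend to zero with $\delta$, uniformly in $t$, $\mathcal P_0$ and the perturbation. If $\|\mathcal P_0\|\le\delta$, then (11) also holds at $t=2$, with $z_0=0$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 4:* Use the coordinate $z=\bar V(\xi)/q$, for which $\Theta(\xi)=\vartheta(z)$. It is a rational Möbius function of $\xi$, so a relation $\mu=z_j\lambda$ can be rewritten as a relation in $\xi_j$.

Given $\varepsilon'>0$, take $J_1$ large and $J_1-J_0$ small. Then the values of $z$ for $0<\xi<\infty$ cover $[\varepsilon',1-\varepsilon']$.

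Clip $F_i$ to this interval. The corresponding value of $\xi$ is a positive continuous function on the cube. Approximate its square root uniformly by a polynomial $A$ with rational coefficients. Generate each nonconstant monomial by one relation from a monomial of lower degree. Add a variable $\omega=A[\eta]$, and take $Q_i=\omega^2+\varepsilon''\|\eta\|^2$ with a small rational $\varepsilon''>0$. In the coordinate $z$, the resulting component is within $2\varepsilon'$ of $F_i$.

Let bank $A$ approximate $F$ of bank $B$ in this way, and let bank $B$ approximate the identity of bank $A$. Every relation defines a new variable, so the relations are independent for all values in $[0,1]^{\mathcal R}$. Lemma 3 therefore applies, by part 2) of Lemma 2.

By (11), registers of the same index agree up to $o(1)$ for $t\ge4$. Apply (11) twice and use the uniform continuity of $F$. This gives the first inequality when $\varepsilon'$, and then $\delta$, are small. Applying (11) at $t=2$ and $t=4$ gives the second. The $\delta$-perturbations form an open set. ∎

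### E. Discussion

**Remark 1.** Theorems 1–3 remain true in two variants of (1), with the times in Theorem 1 reduced by one.

- Each node may also use its neighbours' current measurements, as in [9].
- Each node uses the fused measurement of [6], with one consensus step and Metropolis weights. This is the Modified CI filter of [6] with covariance intersection replaced by exact fusion.

In both variants, each emitter receives its sensor's measurement directly. The hub $h_1$, whose Metropolis weights on the sensors are equal, receives the sufficient statistic $\sum_j\pi_jy_{j,k}$. Layers 0 and 1 merge, and the rest of Appendix A is unchanged.

**Remark 2.** The covariance computed in [6] does not depend on the filter gains, so it enters an order-preserving Riccati recursion as a convergent parameter. Cross-covariances both determine the gains and depend on them. The theorems above concern this feedback, and they apply even when the cross-covariances are known perfectly.

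## V. Examples

The following examples are direct consequences of the theorems. They use the random walk $a=q=1$.

*Logistic map.* Apply Theorem 1 to $F(z)=4z(1-z)$ and $z^{(0)}=1/3$. In lowest terms, $z^{(n)}$ has denominator $3^{2^n}$, so the orbit never repeats. It cannot converge, because both fixed points are repelling. Hence the vector of variances is neither convergent nor eventually periodic.

*Steady states.* Apply Theorem 3 to $z^2+1=0$. The resulting network is connected and observable and has bounded errors, but it has no steady state. The equation $z_1^2+z_2^2=1$ gives a network whose steady states form a circle.

*All nodes sensing.* Apply Theorem 4 to $F(z)=\min\{1,\max\{0,2-3z\}\}$ with $\varepsilon<1/3$ and small $\mathcal P_0$. At times $8,12,16,\dots$, the output variance lies alternately within $\varepsilon$ of $5$ and of $4$. The swing is nearly the cost of one full step of delay.

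## VI. Conclusion

We have shown that minimum-variance fusion with exact cross-covariances has a universal covariance recursion, even for a scalar state on undirected graphs. When naive nodes are allowed, convergence is undecidable and the steady states can form any real algebraic set over $\mathbb Q$. A convergence theorem for this filter must therefore restrict the network or modify the fusion rule.

The networks constructed here are large and specially designed, so the results do not conflict with the convergence seen in simulations. For networks in which every node has a sensor, we have proved only approximate universality. Whether convergence is undecidable in that class remains open.

## Appendix

### A. Proof of Lemma 1

Divide each quantity at time $k$ by $a^k$, and denote the result by a capital letter. Then $X_k$ has independent increments, and $\hat X_{i,k}$ is the point nearest to $X_k$ in the affine hull of its inputs. Write $\|Z\|_t^2=a^{2t}\,\mathbb EZ^2$.

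For a node in layer $d$, put $[i]_t=\hat X_{i,t+d}$. A neighbour $j$ supplies to $[i]_t$ the input $[j]_t$, $[j]_{t-1}$ or $[j]_{t-2}$, according as $j$ lies in the layer below, the same layer or the layer above. A sensor also has the input $Y_{i,t}$.

We treat two cases together.

- In case (C), the filter starts from the common prior. We take $t\ge1$ and put $[i]_t=\hat x_0$ for $t\le0$.
- In case (S), the covariance is a steady state. The errors and noises are then jointly stationary, and we extend them to all integer times. Only differences of variables matter, so we may set $X_0=0$.

Let $\mathcal A_t$ be the closed affine hull of all $[i]_{t'}$ and all sensor measurements $Y_{j,t'}$ with $t'\le t$. Let $M_t$ be its point nearest to $X_t$. Later state increments are independent of the directions of $\mathcal A_t$. So $[i]_t$ is the point of its input hull nearest to $M_t$.

Put $\nu_{j,t}=Y_{j,t}-M_{t-1}$, and let $H_t$ be the span of these innovations. Then $\mathcal A_t=\mathcal A_{t-1}+H_t$, the sum is orthogonal, and $\tau_t:=M_t-M_{t-1}\in H_t$.

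*Step 1: the hubs.* Since $\mathcal N_j=\mathcal N_{j^\circ}$, the estimate $[j^\circ]_{t-1}$ is the fused prior of sensor $j$ at time $t$. The Kalman gain is nonzero, so $Y_{j,t}$ is an affine combination of $[j]_t$ and $[j^\circ]_{t-1}$. Thus the input hull of $[h_1]_t$ contains $[h_1]_{t-1}$ and every $Y_{j,t}$.

In case (C), induction gives $[h_1]_t=M_t$ and $\|X_t-M_t\|_t^2=P_*$.

In case (S), let $R(P)=((a^2P+q)^{-1}+J_*)^{-1}$. This map is increasing, and its iterates converge to $P_*$ [1]. The constant $P=\|X_t-[h_1]_t\|_t^2$ satisfies $P\le R(P)$, so $P\le P_*$.

Conversely, take a finite affine combination of the generators of $\mathcal A_t$. For all large $n$, it is an affine combination of estimates at time $t-n$ and later measurements up to time $t$. Its error variance is at least $R^n(0)$, the value attained when $X_{t-n}$ is known. Letting $n\to\infty$ shows that no point of $\mathcal A_t$ has error variance below $P_*$. Hence again $[h_1]_t=M_t$, with variance $P_*$.

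In both cases the other hubs copy this optimal point, so $[h_2]_t=[h_3]_t=M_t$.

*Step 2: projections.* For $\phi\in\mathbb R^{\mathcal S}$, put $\nu_t[\phi]=\sum_j\pi_j\phi_j\nu_{j,t}$. Then
$$\langle\nu_t[\phi],\nu_t[\psi]\rangle_t=p\langle\phi,\mathbf 1\rangle_\pi\langle\psi,\mathbf 1\rangle_\pi+\langle\phi,\psi\rangle_\pi,\qquad \langle\tau_t,\nu_t[\phi]\rangle_t=p\langle\phi,\mathbf 1\rangle_\pi.$$
Consequently, for a subspace $W$, the projection of $\tau_t$ onto $\nu_t[W]$ is
$$\tau_t(W)=V\nu_t[\Pi_W\mathbf 1],\qquad V=(1/p+\|\Pi_W\mathbf 1\|_\pi^2)^{-1}, \tag{12}$$
and $\|X_t-M_{t-1}-\tau_t(W)\|_t^2=V$.

We use the following *projection rule*. If an affine subspace lies in $\mathcal A_{t-1}+\nu_t[W]$ and contains $M_{t-1}+\tau_t(W)$, then this is its point nearest to $M_t$.

Emitters and collectors receive $M_{t-1}$ from a hub. With $u_{j,t}=g_j\nu_{j,t}$, the rule gives
$$[e_j]_t=M_{t-1}+u_{j,t},\qquad [c_S]_t=M_{t-1}+\tau_t(\operatorname{span}\mathbf 1_S).$$
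Likewise $[j^\circ]_t=M_{t-1}+u_{j,t}$ for every sensor $j$.

*Step 3: merging two sensors with older information.* Let $\mathcal B\subseteq\mathcal A_{t-1}$ be a finite-dimensional affine subspace. Let $Z$ be its point nearest to $M_{t-1}$, and put $\theta=\|M_{t-1}-Z\|_t^2$. The affine hull of $\mathcal B$, $M_{t-1}+u_\alpha$ and $M_{t-1}+u_\beta$ consists of the points
$$M_{t-1}+b_\alpha u_\alpha+b_\beta u_\beta+b_0(Z-M_{t-1})+e,\qquad b_0=1-b_\alpha-b_\beta, \tag{13}$$
where $e$ is a direction of $\mathcal B$. The squared distance to $M_t$ is
$$\|\tau_t-b_\alpha u_\alpha-b_\beta u_\beta\|_t^2+b_0^2\theta+\|e\|_t^2.$$
The minimizer has $e=0$ and solves $(\Gamma+\theta\mathbf 1\mathbf 1^T)b=p(g_\alpha,g_\beta)^T+\theta\mathbf 1$. Solving gives $b_0=-\sigma/(1+\varrho\theta)$ and the minimum value $\kappa(\theta)$.

By Cramer's rule, $(b_\alpha,b_\beta)$ is a positive multiple of
$$\big(g_\alpha(1-g_\beta)(pg_\beta+\theta),\ \ g_\beta(1-g_\alpha)(pg_\alpha+\theta)\big).$$
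Since $g_j=p(1-g_j)\pi_j$, the vector $b_\alpha u_\alpha+b_\beta u_\beta$ is a positive multiple of $\nu_t[\phi_s]$ with $\theta_s=\theta$.

*Step 4: registers, ports and outputs.* The inputs of $[s]_t$ are its two emitters and the inputs of $[s^\circ]_{t-1}$. Hence $[s]_t$ is the minimizer in Step 3 with
$$Z=[s^\circ]_{t-1},\qquad \theta=\theta_{s,t}:=\|M_{t-1}-[s^\circ]_{t-1}\|_t^2.$$

A port $U\ni s$ receives $[s]_t$, $[s^\circ]_{t-1}$ and $M_{t-1}$. It can therefore cancel the term $b_0(Z-M_{t-1})$ in (13). By the projection rule,
$$[U]_t=M_{t-1}+\tau_t(W_U).$$
Here $W_U$ is spanned by $\phi_{s'}$ for the registers $s'\in U$ and by $\mathbf 1_S$ for a collector $c_S\in U$.

Nonzero nonnegative vectors with disjoint supports are orthogonal, and each has positive inner product with $\mathbf 1$. So, by (12), the vectors $\tau_t(W_U)$ with $U\ni s$ span $\nu_t[W']$, where $W'$ is spanned by $\phi_s$, $\mathbf 1_{\{\alpha_s,\beta_s\}}$, the $\mathbf 1_S$ and the $\phi_{s'}$. This space has the same projection of $\mathbf 1$ as $W_s=W_s(\theta_t)$.

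Therefore $\tau_t(W_s)=\sum_{U\ni s}\gamma_U\tau_t(W_U)$ for some coefficients $\gamma_U$. All these projections have the same nonzero inner product with $\nu_t[\phi_s]$, so $\sum_U\gamma_U=1$. The affine hull of the ports of $s$ thus contains $M_{t-1}+\tau_t(W_s)$. By the projection rule this point is $[o_s]_t$, which proves (6).

*Step 5: shadows.* Let $\mathcal B_t$ be the affine hull of $[s^\circ]_t$ and the $[U]_t$ with $U\ni s$. Let $Z_{s,t}$ be its point nearest to $M_t$.

The input hull of $[s^\circ]_t$ is generated by $\mathcal B_{t-1}$, $M_{t-1}+u_\alpha$ and $[s]_t$. Since $b_\beta\ne0$ and $[s^\circ]_{t-1}\in\mathcal B_{t-1}$, we may replace $[s]_t$ by $M_{t-1}+u_\beta$. So $[s^\circ]_t$ is the minimizer in Step 3 with $Z=Z_{s,t-1}$. This gives
$$\theta_{s,t+1}=a^2\kappa\big(\|M_{t-1}-Z_{s,t-1}\|_t^2\big). \tag{14}$$

It also shows that $\mathcal B_t\subseteq\mathcal A_{t-1}+\nu_t[W_s]$. By Step 4 and the projection rule,
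$$Z_{s,t}=M_{t-1}+\tau_t(W_s),\qquad \|M_t-Z_{s,t}\|_t^2=V_s(\theta_t)-P_*. \tag{15}$$
Equations (14) and (15) give (5). In case (C), $[s^\circ]_0=Z_{s,0}=M_0$, which gives the two initial values.

*Step 6: conclusion.* These formulas express every error through the CKF error and the noises in a bounded time window. The coefficients are continuous in $\theta$ and in the vectors $\Pi_{W_s}\mathbf 1$. This proves the convergence statement in 1).

In case (S), $\theta_s$ is an affine function of the variance of $s^\circ$. So each steady state determines a constant solution of (5) continuously, and it is determined by that solution.

Conversely, given a constant solution, take the stationary CKF and define all estimates by the formulas above. Steps 1–5 show that each is optimal for its inputs. Their joint error covariance is therefore a steady state.

It remains to check continuity of this inverse map. Let constant solutions $\theta^n$ converge to a constant solution $\theta$. By (5), $V_s(\theta^n)\to V_s(\theta)$, so the distances from $\mathbf 1$ to $W_s(\theta^n)$ converge to its distance from $W_s(\theta)$. By (4), $\Pi_{W_s(\theta)}\mathbf 1$ is a limit of vectors in $W_s(\theta^n)$. Pythagoras' theorem then gives $\Pi_{W_s(\theta^n)}\mathbf 1\to\Pi_{W_s(\theta)}\mathbf 1$. ∎

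### B. Proof of Lemma 2

Projecting $\mathbf 1$ onto the orthogonal complement of $W$ gives
$$J_1-\|\Pi_W\mathbf 1\|_\pi^2=\max\Big\{\frac{(\sum_j\psi_j)^2}{\sum_jr_j\psi_j^2}:\ \psi\ne0,\ \psi^T\phi=0\text{ for all }\phi\in W\Big\}, \tag{16}$$
with the value zero if no such $\psi$ exists. For each index $i$, we label every sensor $j\in\mathcal S$ with an integer linear form $f_j(\eta)$. We then arrange that the admissible vectors in (16) are $\psi_j=f_j(\eta)$, with $\eta$ satisfying the relations.

*Labels.* Since $g_\alpha\ne g_\beta$ and $\Theta$ is a Möbius map, the two nonzero entries of $\phi_{s'}$ are proportional to $\Psi(\xi,1)^T$ for an invertible rational matrix $\Psi$. At $\xi=\infty$, read $(1,0)^T$ for $(\xi,1)^T$. Assign labels as follows.

1) If $s'$ is assigned to the relation $(\mu,\lambda,j)$, label its two sensors with $(-\lambda,\mu)\Psi^{-1}$, scaled to clear denominators. For $\psi=f(\eta)$, the equation $\psi^T\phi_{s'}=0$ is then exactly this relation.

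2) Add $L$ *bulk* sensors of variance $L/J_0$, shared by all indices, and label each with $\ell_i$.

3) Add one *auxiliary* sensor whose label is minus the sum of the labels in 1).

4) Choose a finite set $\Lambda=-\Lambda$ of nonzero integer forms. It must contain all $\eta_b$, all $\eta_b\pm\eta_c$ with $b\ne c$, and all nonzero labels so far. Enlarge it until each member other than $\pm\eta_b$ is the sum of some $\pm\eta_b$ and a member of smaller $\ell^1$ norm. Add two auxiliary sensors for each member, labelled with it.

All other sensors, including the auxiliary sensors of other indices, have label zero. The labels sum to $L\ell_i$.

*Families.* Let $s$ have index $i$. No register of index $i$ is assigned to a relation in $\mathcal C_i$. For each unassigned $s'\ne s$, put $\{\alpha_{s'}\}$ in $\mathcal F_s$. Together with $\phi_{s'}$, this forces $\psi$ to vanish on the pair of $s'$. It also vanishes on the pair of $s$, by (4).

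Among the remaining sensors, consider all sets of at most three sensors whose labels sum to zero. Add to $\mathcal F_s$ a subfamily whose indicator vectors form a basis of the span of all these indicators.

Suppose that $\psi$ sums to zero on these sets. The pairs show that $\psi_j$ depends only on the label of $j$ and is odd in that label. The singletons show that it vanishes at label zero. Define $\eta_b$ as the value at the label $\eta_b$. The triples give $\psi_j=f_j(\eta)$, by induction on the $\ell^1$ norm. Conversely, every vector $f(\eta)$ sums to zero on these sets.

The only constraints left in (16) are the relations. This also proves statement 2).

*Variances.* Let $\Delta=\sum_jr_jf_j^2$, summed over the sensors of the registers. Choose a small rational $\epsilon>0$, and then a large $L$, so that
$$Q_i-\epsilon\sum_{j\text{ auxiliary}}f_j^2-\Delta/L^2$$
is diagonally dominant with positive diagonal. Such a form is a nonnegative rational combination of the forms $\eta_b^2$ and $(\eta_b\pm\eta_c)^2$. We can therefore choose rational auxiliary variances $r_j\ge L^2\epsilon$ with
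$$\sum_{j\in\mathcal S}r_jf_j^2=L^2(\ell_i^2/J_0+Q_i).$$

Use the same $L$ for all indices, large enough that the total auxiliary precision is below $(J_1-J_0)/2$. The bulk sensors have total precision $J_0$, and the sensors of the registers have $(J_1-J_0)/2$. One further sensor with label zero brings the precision of $\mathcal S$ to $J_1$. Sensor $0$ receives $J_*-J_1$.

Now (16) equals $(1/J_0+T_i)^{-1}$, so $V_s(\theta)=\bar V(T_i)$.

If $T_i<\infty$ and $\psi=f(\eta)$ at the minimizer, then
$$\mathbf 1-\Pi_{W_s}\mathbf 1=\frac{\sum_j\psi_j}{\sum_jr_j\psi_j^2}\,(r_j\psi_j)_{j\in\mathcal S}.$$
This proves 1).

For 3), the entries of $\Psi$ are fixed rational functions of $mn_c$. Hence the label coefficients and $|\Lambda|$ are polynomially bounded. The dominance margin of an integer form $Q_i$ is at least $1/2$, so $1/\epsilon$ and $L$ can be polynomially bounded as well. The remaining steps are rational linear algebra. ∎

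### C. Proof of Lemma 3

Keep the notation of Appendix A. Call the measurements of the formerly naive nodes *weak*. For $t\ge1$, all errors of the $[i]_t$ are bounded uniformly in $\mathcal P_0$, because a node can copy a neighbour in the layer below.

Fix $t\ge2$. Let $\mathcal A$ be the affine hull of $X_{t-1}$, all estimates up to time $t-1$, and the weak measurements at times $t,\dots,t+4$. Then $[i]_{t'}\in\mathcal A$ for $t'<t$. We use $\mathcal A$ and $X_{t-1}$ in place of $\mathcal A_{t-1}$ and $M_{t-1}$, and $X_t$ in place of $M_t$.

A weak measurement is dominated by its own independent noise. So the directions of $\mathcal A$ make an angle $\pi/2-o(1)$ with the span of the innovations $\nu_{j,t}$, $j\in\mathcal S$, and the state increments in this window. Changing the inner product by a factor $1+o(1)$ makes these spaces orthogonal and restores the nominal variances on $\mathcal S$. This moves nearest points at bounded distance by $o(1)$. A node's own weak measurement also moves its estimate by only $o(1)$.

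We need one continuity fact. Suppose that a hull is generated by an arbitrary affine subspace of $\mathcal A$ and by boundedly many further points. Suppose also that these points have bounded errors and uniformly linearly independent innovation components. Then moving these points by $o(1)$ moves the nearest point by $o(1)$. Indeed, their coefficients are bounded in every combination with bounded error. So the nearest point of each hull is within $o(1)$ of the other hull, and Pythagoras' theorem applies.

Each hub can copy sensor $0$ through the hubs below it, so $[h_d]_{t-1}=X_{t-1}+o(1)$. The continuity fact then gives the formulas of Appendix A, up to $o(1)$, for emitters, collectors and registers. It also gives the form (13) for shadows, since $b_\beta$ is bounded below.

Define $qz_{s,t}=\|X_t-Z_{s,t}\|_t^2$. Comparison with $c_{\{\alpha_s\}}$ gives $z_{s,t}\le1$ for $t\ge2$ and small $\delta$. Equation (14) becomes
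$$\theta_{s,t+1}=\vartheta(z_{s,t-1})+o(1). \tag{17}$$

The measurement $Y_{0,t-1}$ does not enter $[s^\circ]_{t-1}$ or any $[U]_{t-1}$. So every affine combination of these estimates has error variance at least $(1/q+J_1)^{-1}-o(1)$. Hence $\theta_{s,t}$ and $z_{s,t-1}$ are bounded away from zero. In particular, $\phi_s$ and $\mathbf 1_{\{\alpha_s,\beta_s\}}$ are uniformly independent, and the formulas for all ports hold up to $o(1)$.

Let $t\ge4$. By (17), $\theta_t$ is within $o(1)$ of the compact set $\vartheta([0,1]^{\mathcal R})$. By the hypothesis and Step 4 of Appendix A, the innovation components of the ports of $s$ are uniformly independent. This gives the formula for $[o_s]_t$ up to $o(1)$.

The component of $[s^\circ]_t-X_{t-1}$ along $\mathcal A$ is $b_0(Z_{s,t-1}-X_{t-1})+o(1)$, whose norm is bounded away from zero. The corresponding components of the ports are $o(1)$. So the generators of $\mathcal B_t$, measured from $X_{t-1}$, are uniformly independent. The same argument with bounded coefficients gives
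$$Z_{s,t}=X_{t-1}+\tau_t(W_s(\theta_t))+o(1).$$
The function $V_s$ is continuous near the compact set above. Together with (17), this proves (11).

Finally, suppose that $\|\mathcal P_0\|\le\delta$. Then $[i]_0=X_0+o(1)$ for all nodes. The derivation of (17) is therefore valid at $t=1$, with $z_0=0$, and the last two paragraphs apply at $t=2$. ∎
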